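# Joint Gaussian Approximation of Variance-Stabilized Poisson Wavelet Coefficients in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiscale variance stabilizing transform (MS-VST) of Zhang, Fadili and Starck makes each wavelet coefficient of a locally homogeneous Poisson image asymptotically normal as the intensity grows. We replace this limit by a non-asymptotic approximation of all these coefficients at once, by those of a single Gaussian white noise. Consider $N$ pixels in any dimension $q$, an expected total count at most polynomial in $N$, and $J$ scales of the isotropic $B_3$-spline transform. With high probability, every normalized coefficient whose window has constant intensity $\lambda$ is within $C_q\sqrt J\,\log N/\sqrt{\nu}$ of its Gaussian counterpart, where $\nu=\lambda 2^{jq}$ and $j$ is its scale. For $q\ge3$, the couplings known to us give only $\nu^{-1/q}$, up to logarithms. For bounded $J$, Gaussian calibration of multiple tests is therefore valid when $\nu\gg\log^3N$. A lower bound at the finest scale shows that the rate and the exponent 3 cannot be improved in general. The main tool is a Gaussian coupling for sums of independent bounded vectors whose error, in every direction, is free of the dimension. It also approximates the empirical distribution function of $m$ samples from any law on $\mathbb R^q$ at the rate $m^{-1/2}\log^{q+1}m$.

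**Index Terms**

Filtered Poisson process, multiscale variance stabilizing transform, wavelets, strong approximation, martingale embedding, multiple testing.

## I. INTRODUCTION

Photon-limited images and data cubes are modeled as arrays $\mathbf X=(X_i)_i$ of independent counts $X_i\sim\mathcal P(\lambda_i)$, from which the intensity $\Lambda=(\lambda_i)_i$ is to be recovered. The MS-VST [1] applies a square root to the low-pass coefficients at each scale, forms detail coefficients from the results, and tests them as if they were Gaussian. Its justification is [1, Theorems 1 and 2]: one coefficient, at a fixed scale, converges in law to a normal variable when the intensity is constant on its window and tends to infinity.

In use, the method tests a very large number of strongly dependent coefficients, often at less than one count per pixel. What is needed is their joint law at finite intensity.

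### Literature overview

Related results fall into three groups.

**1) Approximations for individual coefficients:** Stein-type bounds for linear wavelet coefficients of Poisson fields, taken singly or in groups, are given in [2], and moderate deviations for Poisson shot noise in [3]. The stabilization of the MS-VST at low counts is examined by simulation in [1][4]. A likelihood ratio alternative for Haar wavelets is studied in [5].

**2) Dyadic couplings:** The Komlós–Major–Tusnády construction [6] was extended to several dimensions in [7][8][9][10]. It couples a whole field with Gaussian noise, but its accuracy deteriorates with the dimension $q$. For a kernel collecting $\nu$ expected points, the normalized error is, up to logarithms, $\nu^{-1/(2q)}$ under bounded variation [9] and $\nu^{-1/\max(q,2)}$ under a Lipschitz condition [10][11][12]. These are the best uniform couplings of filtered fields known to us. They miss the rate $\nu^{-1/2}$ when $q\ge3$.

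**3) High-dimensional central limit theorems:** The supremum of a filtered field can be approximated at the rate $\nu^{-1/6}$, up to logarithms [13]. Nearly optimal rates over rectangles are known when the covariance is well conditioned [14], which undecimated transforms at coarse scales are not. The closest work to ours in method is that of Eldan, Mikulincer and Zhai [15]. By a martingale embedding, they couple a sum of $m$ i.i.d. vectors from the unit ball of $\mathbb R^d$ with a Gaussian vector, with Euclidean error of order $\sqrt{d\log m}$ in $L^2$.

### This paper

We prove that one coupling can make the error small in every direction, with an exponential tail and with no dependence on $d$. We then choose the vectors in the Fourier domain. This couples a filtered Poisson image with a filtered Gaussian one, for arbitrary intensities and with a constant independent of $q$.

For the MS-VST, we obtain joint, non-asymptotic versions of both theorems of [1]. For nonnegative low-pass filters they require no homogeneity at all. For the $B_3$-spline the normalized error is $\nu^{-1/2}$ times logarithms in every dimension. The gain in the exponent over the dyadic couplings concerns $q\ge3$. For $q\le2$ and regular intensities, those couplings already reach $\nu^{-1/2}$ up to logarithms for linear coefficients.

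Several ingredients are borrowed. Comparing the random covariance of an embedded martingale with its mean is the idea of [15]. The integral representation of a Gaussian vector that we use comes from Eldan's stochastic localization [16], see also [15]. Factoring a family of test functions through a Hilbert space, and repeated halving of a sample, are familiar from discrepancy theory [17]. Our contribution is the directional estimate obtained by combining them, and its consequences.

Section II presents the coupling. Section III applies it to the MS-VST with wavelets and examines its sharpness. Section IV treats curvelets and boxes, and Section V concludes. All proofs are in the Appendix.

## II. GAUSSIAN COUPLING OF A FILTERED POISSON PROCESS

The image is indexed by $(\mathbb Z/n\mathbb Z)^q$ with $n\ge2$, and convolutions are periodic. It has $N=n^q$ pixels and expected total count $|\Lambda|:=\sum_i\lambda_i$. We write $\mathbf Z$ for a white noise with independent $\mathcal N(0,1)$ entries, and set $W_i:=\sqrt{\lambda_i}\,Z_i$.

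The Euclidean norm of a vector is $|\cdot|$. The letter $C$ denotes absolute constants and $C_q,c_q$ denote positive constants depending only on $q$. All may change from line to line.

### A. Coupling-heuristics

Matching $X_i-\lambda_i$ with $W_i$ pixel by pixel leaves an error of order one at each pixel. At intensities of order one, the filtered error is then as large as the filtered noise. A dyadic scheme leaves an error of order one in each dyadic cube, weighted by the oscillation of the filter on that cube. For a smooth filter, the $l$-th generation of cubes contributes a variance of order $2^{l(q-2)}$, so the small cubes dominate when $q\ge3$.

We instead let the noise accumulate in continuous time. At each instant its covariance is a random matrix $A$ with mean $B$, and it suffices to couple $\mathcal N(0,A)$ with $\mathcal N(0,B)$. For a suitable coupling, the error variance in a direction $f$ is at most
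$$\int_0^\infty |(A-B)(I+tB)^{-1}f|^2\,dt .$$
If $A$ is a sum of independent rank-one terms of norm at most one, the mean of this integral is at most
$$\int_0^\infty f^TB(I+tB)^{-2}f\,dt\le|f|^2 .$$
Neither the dimension nor the spectrum of $B$ appears in this bound.

### B. Coupling-rigor

**Theorem 1 (Dimension-free coupling)** *Let $\xi_1,\dots,\xi_m$ be independent random vectors of $\mathbb R^d$ with $|\xi_i|\le1$. Let $S:=\sum_i(\xi_i-\mathbb E\xi_i)$ and $\Sigma:=\mathrm{Cov}[S]$. There is a coupling of $(\xi_i)_i$ with $G\sim\mathcal N(0,\Sigma)$ such that, for every unit vector $f$ and every $x\ge1$,*
$$\|\langle f,S-G\rangle\|_{L^x}\le C\Big(x+\sqrt{x\log(2+f^T\Sigma f)}\Big).\tag{1}$$

The coupling depends on neither $f$ nor $x$. By Markov's inequality, the error exceeds $e$ times the right side of (1) with probability at most $e^{-x}$. Taking $x=2$ and summing over an orthonormal basis recovers the order $\sqrt{d\log m}$ of [15].

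Now let $K$ be a positive semidefinite $N\times N$ matrix with $K_{ii}\le1$. For $g$ in the range of $K$, put $\|g\|_K^2:=g^TK^+g$, where $K^+$ is the pseudo-inverse.

**Theorem 2 (Coupling of a Poisson image)** *For every $\Lambda$ and every such $K$, there is a coupling of $\mathbf X$ and $\mathbf Z$ such that, for all $g$ in the range of $K$ and all $x\ge1$,*
$$\Pr\Big(|\langle g,\mathbf X-\Lambda-\mathbf W\rangle|>C\|g\|_K\big(x+\sqrt{x\log(2+|\Lambda|)}\big)\Big)\le e^{-x}.\tag{2}$$

### C. Choice of the kernel

Write a filter as $g[i]=\sum_\omega\tilde g(\omega)e^{2\pi\sqrt{-1}\,\omega\cdot i/n}$. Its Wiener norm is $\|g\|_{\mathbb A}:=\sum_\omega|\tilde g(\omega)|$. We always have $\|g\|_\infty\le\|g\|_{\mathbb A}$, with equality if $\tilde g\ge0$. For $\alpha\in(0,1)$, set
$$\ell:=\log\frac{N(2+|\Lambda|)}{\alpha}.\tag{3}$$

**Proposition 1 (Coupling of a filter bank)** *Let $g_1,\dots,g_M$ be real filters, with $M\le N$. For every $\Lambda$ there is a coupling of $\mathbf X$ and $\mathbf Z$ such that, for each $\alpha$, with probability at least $1-\alpha$,*
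$$\|g_u\star(\mathbf X-\Lambda-\mathbf W)\|_\infty\le C\sqrt M\,\|g_u\|_{\mathbb A}\,\ell,\qquad u=1,\dots,M.\tag{4}$$

For one filter with a nonnegative frequency response, the error over the whole image is thus at most the effect of $C\ell$ misplaced counts. This holds whatever the width of the filter and the dimension $q$.

## III. JOINT DISTRIBUTION OF MS-VST+WAVELETS

### A. General setting

Let $h$ be a finite low-pass filter with $\sum_ih[i]=1$. This normalization changes the coefficients of [1] at most by a sign. Let $h^{(j)}$ be the cascade of the first $j$ "à trous" filters, with $h^{(0)}=\delta$, so that the approximation at scale $j$ is $a_j=h^{(j)}\star\mathbf X$. We consider only scales with $2^j\le n$ at which the filters fit inside the image.

With $\tau_k^{(j)}:=\sum_i(h^{(j)}[i])^k$, the stabilized approximation of [1] is, up to a constant factor,
$$s_j:=\mathrm{sgn}(a_j+c^{(j)})\sqrt{|a_j+c^{(j)}|},\qquad c^{(j)}:=\frac78\tau_2^{(j)}-\frac{\tau_3^{(j)}}{2\tau_2^{(j)}} .$$
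We also define
$$\mu_j:=h^{(j)}\star\Lambda,\qquad v_j:=(h^{(j)})^2\star\Lambda,\qquad H_j:=\max\big(\|h^{(j)}\|_{\mathbb A},\tau_2^{(j)}\big).$$

A pair $(j,k)$ is *admissible* if $\mu_j[k]>0$ and $v_j[k]\le H_j\mu_j[k]$. If $h\ge0$, every pair with $\mu_j[k]>0$ is admissible. For any $h$, a pair is admissible if $\Lambda$ is constant and positive on the window of $a_j[k]$.

**Theorem 3 (Stabilized approximations)** *Let $\Lambda$ be arbitrary and let $\mathcal J$ be a set of scales. There is a coupling of $\mathbf X$ and $\mathbf Z$ such that, for each $\alpha$, with probability at least $1-\alpha$, all admissible pairs $(j,k)$ with $j\in\mathcal J$ satisfy*
$$\left|s_j[k]-\sqrt{\mu_j[k]}-\frac{(h^{(j)}\star\mathbf W)[k]}{2\sqrt{\mu_j[k]}}\right|\le \frac{C\sqrt{|\mathcal J|}\,H_j\,\ell}{\sqrt{\mu_j[k]}} .\tag{5}$$

The detail coefficients are linear in the $s_j$. Hence (5) approximates them jointly, including near edges and sources when $h\ge0$.

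We now specialize to the null hypothesis of [1]. A detail coefficient is *homogeneous at level* $\lambda>0$ if $\Lambda=\lambda$ on the windows of all the approximations that enter it. The level may differ between coefficients, and $\Lambda$ is arbitrary elsewhere. Below, $\mathcal D$ is a set of $J$ detail scales.

### B. MS-VST+IUWT

For the isotropic undecimated wavelet transform (IUWT), $d_j=s_{j-1}-s_j$. Define
$$\sigma_j:=\tfrac12\|h^{(j-1)}-h^{(j)}\|_2,\qquad \mathcal Z_j:=\frac{(h^{(j-1)}-h^{(j)})\star\mathbf Z}{2\sigma_j}.$$
Here $\sigma_j^2$ is the limiting variance of [1, Theorem 1], and each $\mathcal Z_j[k]$ is standard normal.

**Theorem 4 (Joint distribution of the $d_j$, IUWT)** *There is a coupling of $\mathbf X$ and $\mathbf Z$ such that, for each $\alpha$, with probability at least $1-\alpha$, every coefficient with $j\in\mathcal D$ that is homogeneous at some level $\lambda$ satisfies*
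$$|d_j[k]-\sigma_j\mathcal Z_j[k]|\le C\sqrt J\,(H_{j-1}+H_j)\,\frac{\ell}{\sqrt\lambda}.\tag{6}$$
*If $h$ is the tensor product of the $B_3$-spline filter $[1\ 4\ 6\ 4\ 1]/16$ and $2^{j+2}\le n$, this gives*
$$\left|\frac{d_j[k]}{\sigma_j}-\mathcal Z_j[k]\right|\le C_q\,\frac{\sqrt J\,\ell}{\sqrt{\lambda2^{jq}}}.\tag{7}$$

Fixing $j$ and $N$ and letting a constant intensity tend to infinity gives back [1, Theorem 1]. The bound (7) also covers $\lambda\to0$, since it is governed by $\lambda2^{jq}$, the order of the expected count in the window.

### C. MS-VST+standard UWT

For the separable undecimated wavelet transform (UWT), the coefficients of a subband are
$$d_j=2\big(\tau_2^{(j-1)}\big)^{-1/2}\,g_j\star s_{j-1}.$$
The filter $g_j$ is the upsampled high-pass filter of that subband. It has zero sum, and $\|g_j\|_1$ does not depend on $j$.

**Theorem 5 (Joint distribution of the $d_j$, UWT)** *There is a coupling of $\mathbf X$ and $\mathbf Z$ such that, for each $\alpha$, with probability at least $1-\alpha$, every coefficient with $j\in\mathcal D$, in any subband, that is homogeneous at some level $\lambda$ satisfies*
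$$\left|d_j[k]-\frac{(g_j\star h^{(j-1)}\star\mathbf Z)[k]}{\sqrt{\tau_2^{(j-1)}}}\right|\le \frac{C\sqrt J\,\|g_j\|_1H_{j-1}\,\ell}{\sqrt{\lambda\,\tau_2^{(j-1)}}}.\tag{8}$$

The Gaussian term has the variance found in [1, Theorem 2], so that theorem is recovered in the same way.

### D. Detection by multiple testing

**Corollary 1 (Gaussian calibration)** *In the $B_3$-spline setting of (7), let $\mathcal I$ be a set of homogeneous coefficients $(j,k)$, $j\in\mathcal D$, whose levels satisfy $\lambda2^{jq}\ge\nu$. For every product of intervals $R\subset\mathbb R^{\mathcal I}$,*
$$\Big|\Pr\big((d_j[k]/\sigma_j)_{\mathcal I}\in R\big)-\Pr\big((\mathcal Z_j[k])_{\mathcal I}\in R\big)\Big|\le C_q\sqrt{\frac{J\log^3\big(N(2+|\Lambda|)\big)}{\nu}} .\tag{9}$$

No condition is placed on the covariance matrix, which may be singular. The law of $(\mathcal Z_j)_j$ does not involve $\Lambda$, so a threshold can be calibrated once on Gaussian white noise. The family-wise error rate over $\mathcal I$ then exceeds its nominal value by at most the right side of (9). Unlike the Bonferroni correction, this calibration accounts for the redundancy of the transform.

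### E. Sharpness

**Proposition 2 (Lower bound)** *Fix $q$ and $\beta\in(1,3)$, use the $B_3$-spline filter, and let $n\to\infty$. Let $j=j(n)$ satisfy $2^{jq}\le\sqrt N$, and let the intensity be constant with $\nu:=\lambda2^{jq}=(\log N)^\beta$. Consider either of the following pairs of fields:*

(i) $D=-(a_j-\lambda)\big/\sqrt{\lambda\tau_2^{(j)}}$ *and* $D'=-(h^{(j)}\star\mathbf Z)\big/\sqrt{\tau_2^{(j)}}$;

(ii) $j=1$, $D=d_1/\sigma_1$ *and* $D'=\mathcal Z_1$, *for the IUWT.*

*There are a set of positions $\Omega$ and a number $t$, both depending on $n$, such that*
$$\Pr\Big(\max_\Omega D\le t\Big)\to1,\qquad \Pr\Big(\max_\Omega D'\ge t+c_q\frac{\log N}{\sqrt\nu}\Big)\to1 .$$

In this range, every coupling has a uniform error of at least $c_q\log N/\sqrt\nu$ with probability tending to one. Case (i) matches (4) for one filter at all these scales. Case (ii) matches (7) for $J=1$ at the finest scale. It also shows that the left side of (9) can tend to one for every $\beta<3$, whereas it tends to zero for every $\beta>3$.

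## IV. BEYOND WAVELETS

### A. MS-VST with curvelets

A stabilized first generation curvelet coefficient in [1] is a fixed linear combination $\sum_kr[k]d_j[k]$ of IUWT coefficients. Suppose that these are all homogeneous at level $\lambda$. On the event of Theorem 4, the combination differs from $\sigma_j\sum_kr[k]\mathcal Z_j[k]$ by at most $\|r\|_1$ times the right side of (6). This identifies the joint limit law of the curvelet coefficients as $\lambda\to\infty$, including the variances that [1] estimates by simulation. We make no optimality claim for this bound.

### B. Box filters and the empirical distribution function

Counts in axis-parallel boxes are the classical test case for strong approximation. For $m$ samples, the rate is $m^{-1/2}\log m$ when $q=1$ [6], and $m^{-1/2}\log^2m$ for the uniform law when $q=2$ [7]. For $q\ge3$, all bounds known to us lose a power of $m$, see [8][9][11], while the lower bound of Beck [18] for boxes loses only a power of $\log m$. Theorem 1 closes this polynomial gap.

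**Corollary 2 (Boxes in any dimension)** *Let $F_m$ be the empirical distribution function of $m\ge2$ independent samples from an arbitrary distribution function $F$ on $\mathbb R^q$. The sample can be coupled with a centered Gaussian process $\mathbb B$ of covariance $F(s\wedge t)-F(s)F(t)$ so that, for every $b\ge1$, with probability at least $1-m^{-b}$,*
$$\sup_{t\in\mathbb R^q}\big|\sqrt m\,(F_m(t)-F(t))-\mathbb B(t)\big|\le C_q\,b\,\frac{(\log m)^{q+1}}{\sqrt m}.$$

## V. DISCUSSION AND CONCLUSION

The limit theorems of [1] can be strengthened in three respects:

- the approximation holds jointly over positions and scales, at every finite intensity;
- for the $B_3$-spline, it depends on the expected count $\nu$ of the window through $\nu^{-1/2}$, in every dimension;
- for nonnegative filters, it extends to arbitrary inhomogeneous intensities.

Some questions remain open. We do not know whether the logarithm in (1) is needed, and we expect that the factor $\sqrt J$ can be removed for smooth filters. Our lower bound for the stabilized coefficients is proved only at the finest scale; at coarser scales it concerns the linear coefficients. The power of the logarithm in Corollary 2 is not optimal for $q=1$ and is probably not optimal in general. Finally, the coupling depends on $\Lambda$. It is a tool for analyzing the MS-VST, whose computation is unchanged.

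## APPENDIX

### A. Proof of Theorem 1

We first treat sums with random signs, and then remove the signs by halving. Three preliminary facts are needed.

**Lemma 1** *For positive semidefinite matrices $A,B$, put*
$$\Gamma_t(A):=A(I+tA)^{-1},\qquad R(A,B):=\int_0^\infty\Gamma_t(A)\Gamma_t(B)\,dt .$$
*With $R=R(A,B)$, the matrix $\begin{pmatrix}A&R\\R^T&B\end{pmatrix}$ is positive semidefinite. The quadratic form $\mathcal E_{A,B}(f):=f^T(A+B-R-R^T)f$ is nonnegative and satisfies*
$$\mathcal E_{A,B}(f)\le2f^T(A+B)f,\qquad \mathcal E_{A,B}(f)\le\int_0^\infty|(A-B)(I+tB)^{-1}f|^2dt .\tag{10}$$

*Proof:* Diagonalization gives $\int_0^\infty\Gamma_t(A)^2dt=A$. The block matrix is therefore a Gram matrix, and
$$\mathcal E_{A,B}(f)=\int_0^\infty|(\Gamma_t(A)-\Gamma_t(B))f|^2dt .$$
The first bound follows. The second follows from the resolvent identity
$$\Gamma_t(A)-\Gamma_t(B)=(I+tA)^{-1}(A-B)(I+tB)^{-1}$$
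and from $\|(I+tA)^{-1}\|\le1$. ■

**Lemma 2** *Let $\zeta$ be the exit time from $(-1,1)$ of a standard Brownian motion $\beta$, and let $p(r):=\Pr(\zeta>r)$ and $\kappa:=\pi^2/8$. Then $p$ is continuous and decreasing, $\int_0^\infty p=1$, and*
$$e^{-\kappa r}\le p(r)\le\tfrac4\pi e^{-\kappa r}.\tag{11}$$

*Proof:* The first assertions are classical, the integral being $\mathbb E\zeta$. The upper bound is the first term of the alternating series
$$p(r)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}e^{-(2k+1)^2\kappa r}.$$
For the lower bound, stop the martingale $e^{\kappa r}\cos(\pi\beta(r)/2)$ at $r\wedge\zeta$. This gives $1\le e^{\kappa r}p(r)$. ■

The third fact is Talagrand's inequality for independent, not necessarily identically distributed, summands [19].

**Lemma 3 (Talagrand)** *Let $V_1,\dots,V_m$ be independent centered elements of a separable Hilbert space, with $\|V_i\|\le b$. Let $V:=\sum_iV_i$ and $w^2:=\sup_{\|z\|\le1}\sum_i\mathbb E\langle V_i,z\rangle^2$. For all $x>0$,*
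$$\Pr\big(\|V\|>C(\mathbb E\|V\|+w\sqrt x+bx)\big)\le e^{-x}.$$

The main step is the following lemma.

**Lemma 4 (Sums with random signs)** *Let $\eta_1,\dots,\eta_m$ be independent random vectors of $\mathbb R^d$ with $|\eta_i|\le1$, measurable with respect to a $\sigma$-field $\mathcal F_0$. Let $\Sigma:=\sum_i\mathbb E[\eta_i\eta_i^T]$. On an extension of the probability space there exist:*

- *independent uniform signs $(\varepsilon_i)_i$, jointly independent of $\mathcal F_0$;*
- *a vector $G\sim\mathcal N(0,\Sigma)$, independent of $\mathcal F_0$;*

*such that (1) holds for $S=\sum_i\varepsilon_i\eta_i$, for all unit $f$ and all $x\ge1$.*

*Proof:*

*Step 1: construction.* Take real Brownian motions $\beta_1,\dots,\beta_m$ and a $d$-dimensional Brownian motion $\beta'$, independent of each other and of $\mathcal F_0$. We use the filtration that they generate together with $\mathcal F_0$. Let $\zeta_i$ be the exit time of $\beta_i$ from $(-1,1)$, and set $\varepsilon_i:=\beta_i(\zeta_i)$.

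The martingale $S_r:=\sum_i\beta_i(r\wedge\zeta_i)\eta_i$ ends at $S$. Its bracket is $A_r\,dr$, where
$$A_r:=\sum_i\mathbf 1(\zeta_i>r)\,\eta_i\eta_i^T,\qquad B_r:=\mathbb EA_r=p(r)\Sigma .$$
With $R_r:=R(A_r,B_r)$, define $G_0:=0$ and
$$dG_r:=R_r^TA_r^+\,dS_r+(B_r-R_r^TA_r^+R_r)^{1/2}\,d\beta'(r).$$
The block matrix of Lemma 1 is positive semidefinite. Hence $A_rA_r^+R_r=R_r$, and the matrix under the square root is positive semidefinite. It follows that $(G_r)$ has bracket $B_r\,dr$, and that its cross bracket with $(S_r)$ is $R_r\,dr$.

The bracket of $(G_r)$ is deterministic, with total $\Sigma$. By Lévy's characterization, $G:=G_\infty$ has law $\mathcal N(0,\Sigma)$ and is independent of $\mathcal F_0$.

Now fix a unit vector $f$ and $x\ge1$, and put $L:=\log(2+f^T\Sigma f)$. The continuous martingale $\langle f,S_r-G_r\rangle$ has total bracket
$$Q:=\int_0^\infty\mathcal E_{A_r,B_r}(f)\,dr .$$
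We will show that
$$\Pr\big(Q>C(L+x)\big)\le2e^{-x}.\tag{12}$$

*Step 2: spectral splitting.* Let $f_r^+$ be the projection of $f$ on the eigenspaces of $\Sigma$ whose eigenvalues $s$ satisfy $p(r)s\ge x$, and let $f_r^-:=f-f_r^+$. Then $Q\le2Q^++2Q^-$, where
$$Q^\pm:=\int_0^\infty\mathcal E_{A_r,B_r}(f_r^\pm)\,dr .$$

For $s\ge0$, let $r_s:=\inf\{r\ge0:p(r)s<x\}$. We have $p(r_s)s\le x$, with equality if $r_s>0$. By (11),
$$\int_{r_s}^\infty p(r)s\,dr\le Cx,\qquad\int_0^{r_s}\frac{dr}{p(r)s}\le\frac Cx .$$
Expanding $f$ in an eigenbasis of $\Sigma$, we obtain
$$e_0:=\int_0^\infty(f_r^-)^TB_rf_r^-\,dr\le Cx,\qquad\int_0^\infty(f_r^+)^TB_r^+f_r^+\,dr\le\frac Cx .\tag{13}$$

*Step 3: small eigenvalues.* Set $\varphi_i(r):=\langle\eta_i,f_r^-\rangle^2\in[0,1]$ and $Y_i:=\int_0^{\zeta_i}\varphi_i(r)\,dr$. The $Y_i$ are independent. The first bound in (10) gives $Q^-\le2e_0+2\sum_iY_i$.

With $\theta:=\kappa/2$,
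$$e^{\theta Y_i}-1=\theta\int_0^{\zeta_i}\varphi_i(r)\,e^{\theta\int_r^{\zeta_i}\varphi_i}\,dr\le\theta\int_0^\infty\varphi_i(r)\,\mathbf 1(\zeta_i>r)\,e^{\theta(\zeta_i-r)}dr .$$
By (11),
$$\mathbb E\big[\mathbf 1(\zeta_i>r)e^{\theta(\zeta_i-r)}\big]=p(r)+\theta\int_0^\infty e^{\theta u}p(r+u)\,du\le3p(r).$$
Since $\zeta_i$ is independent of $\eta_i$, and $\sum_i\int p\,\mathbb E\varphi_i=e_0$, we get $\mathbb E\exp(\theta\sum_iY_i)\le e^{3\theta e_0}$. Markov's inequality and (13) now give $Q^-\le Cx$ with probability at least $1-e^{-x}$.

*Step 4: large eigenvalues.* Put $y_{r,t}:=(I+tB_r)^{-1}f_r^+$. In the Hilbert space $\mathcal H:=L^2((0,\infty)^2;\mathbb R^d)$, define the independent elements
$$U_i(r,t):=\mathbf 1(\zeta_i>r)\,\langle\eta_i,y_{r,t}\rangle\,\eta_i,\qquad V:=\sum_i(U_i-\mathbb EU_i).$$
Then $V(r,t)=(A_r-B_r)y_{r,t}$. The second bound in (10) gives $Q^+\le\|V\|_{\mathcal H}^2$.

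Diagonalizing $B_r$ shows that
$$\int_0^\infty|y_{r,t}|^2dt=(f_r^+)^TB_r^+f_r^+,\qquad\int_0^\infty y_{r,t}^TB_ry_{r,t}\,dt=|f_r^+|^2\le\min\big(1,\,p(r)f^T\Sigma f\big).\tag{14}$$
The last inequality holds because the eigenvalues of $B_r$ retained in $f_r^+$ are at least $x\ge1$. We now bound the three quantities in Lemma 3.

First, (13) and (14) give $\|U_i\|_{\mathcal H}^2\le C/x$. We may therefore take $b=C/\sqrt x$.

Second, by independence, $|\eta_i|\le1$, (14) and (11),
$$\mathbb E\|V\|_{\mathcal H}^2\le\sum_i\mathbb E\|U_i\|^2_{\mathcal H}\le\int_0^\infty\!\!\int_0^\infty y_{r,t}^TB_ry_{r,t}\,dt\,dr\le CL .$$

Third, let $\|z\|_{\mathcal H}\le1$ and define
$$\psi_i(r)^2:=\int_0^\infty|z(r,t)|^2dt\cdot\int_0^\infty\langle\eta_i,y_{r,t}\rangle^2dt ,\qquad\psi_i\ge0 .$$
The Cauchy–Schwarz inequality in $t$ gives $|\langle U_i,z\rangle_{\mathcal H}|\le\int_0^{\zeta_i}\psi_i(r)\,dr$. By (11),
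$$p(r\vee r')\le\tfrac4\pi\sqrt{p(r)p(r')}\,e^{-\kappa|r-r'|/2}.$$
Consequently, by Young's convolution inequality,
$$\mathbb E\langle U_i,z\rangle_{\mathcal H}^2\le\mathbb E\iint p(r\vee r')\psi_i(r)\psi_i(r')\,dr\,dr'\le C\,\mathbb E\int_0^\infty p(r)\psi_i(r)^2dr .$$
Sum over $i$, using $p(r)\sum_i\mathbb E\langle\eta_i,y\rangle^2=y^TB_ry$ and (14). The result is $w^2\le C\|z\|_{\mathcal H}^2\le C$.

Lemma 3 now gives $\|V\|_{\mathcal H}\le C(\sqrt L+\sqrt x)$ with probability at least $1-e^{-x}$. Together with Step 3, this proves (12).

*Step 5: conclusion.* For every $u>0$, the exponential inequality for continuous martingales gives
$$\Pr\big(|\langle f,S-G\rangle|>\sqrt{2xu},\ Q\le u\big)\le2e^{-x}.$$
Combining it with (12), we find for all $x\ge1$
$$\Pr\big(|\langle f,S-G\rangle|>C(x+\sqrt{xL})\big)\le4e^{-x}.$$
The construction of Step 1 does not depend on $x$, so this tail bound can be integrated. This yields (1). ■

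*Proof of Theorem 1:* Call a *level-$k$ sample* a family consisting of $2^k$ copies of each $\xi_i$, all independent. Its centered sum $S^{(k)}$ has covariance $2^k\Sigma$. Fix $k_0$. Start from a level-$k_0$ sample and an independent vector $G^{(k_0)}\sim\mathcal N(0,2^{k_0}\Sigma)$.

Suppose that a level-$(k+1)$ sample and $G^{(k+1)}\sim\mathcal N(0,2^{k+1}\Sigma)$ have been constructed. Group the copies of each $\xi_i$ into pairs $(\xi,\xi')$, and set $\eta:=(\xi-\xi')/2$ for each pair. These vectors are independent, have norm at most one, and satisfy $\sum\mathbb E[\eta\eta^T]=2^{k-1}\Sigma$.

Apply Lemma 4, with $\mathcal F_0$ generated by everything constructed so far. It provides signs $\varepsilon$ and a vector $\bar G_k\sim\mathcal N(0,2^{k-1}\Sigma)$ independent of $\mathcal F_0$. From each pair keep $\xi$ if $\varepsilon=1$, and $\xi'$ otherwise. The kept vectors form a level-$k$ sample, and
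$$S^{(k)}=\tfrac12S^{(k+1)}+\sum\varepsilon\eta,\qquad G^{(k)}:=\tfrac12G^{(k+1)}+\bar G_k\sim\mathcal N(0,2^k\Sigma).$$

Writing $\Delta_k:=\sum\varepsilon\eta-\bar G_k$ and descending to level 0, we obtain
$$S^{(0)}-G^{(0)}=\sum_{k<k_0}2^{-k}\Delta_k+2^{-k_0}\big(S^{(k_0)}-G^{(k_0)}\big).$$
Let $f$ be a unit vector and $L=\log(2+f^T\Sigma f)$. Lemma 4 gives
$$\|\langle f,\Delta_k\rangle\|_{L^x}\le C\big(x+\sqrt{x(L+k)}\big).$$
The weighted sum over $k$ therefore satisfies (1), uniformly in $k_0$. The remaining term has covariance $2^{1-k_0}\Sigma$, so it tends to zero in probability as $k_0\to\infty$.

The joint laws of the level-0 sample and $G^{(0)}$ have fixed marginals, hence a weak limit point. This limit is a coupling that does not depend on $f$ or $x$. It satisfies (1): pass to the limit in the $L^x$ norm of $\min(|\langle f,S-G\rangle|,u)$, and then let $u\to\infty$. ■

### B. Proofs of Theorem 2 and Proposition 1

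*Proof of Theorem 2:* Let $\phi_i$ be the $i$-th column of $K^{1/2}$, so that $|\phi_i|^2=K_{ii}\le1$. For large $m$, apply Theorem 1 to the vectors $I_{i,u}\phi_i$, $1\le u\le m$, where the $I_{i,u}$ are independent Bernoulli variables of mean $\lambda_i/m$.

As $m\to\infty$, the counts $(\sum_uI_{i,u})_i$ converge in law to $\mathbf X$. The covariances increase to $\Sigma=\sum_i\lambda_i\phi_i\phi_i^T$. As above, a weak limit point couples $\mathbf X$ with $G\sim\mathcal N(0,\Sigma)$ so that (1) holds for $S=\sum_i(X_i-\lambda_i)\phi_i$.

The vector $G$ has the law of $\sum_i\sqrt{\lambda_i}Z_i\phi_i$. Drawing $\mathbf Z$ from its conditional law given this sum, we may assume $G=\sum_iW_i\phi_i$.

For $g$ in the range of $K$, put $f:=(K^+)^{1/2}g$. Then $|f|=\|g\|_K$ and $\langle f,\phi_i\rangle=g[i]$, whence
$$\langle f,S-G\rangle=\langle g,\mathbf X-\Lambda-\mathbf W\rangle .$$
Moreover $f^T\Sigma f\le|\Lambda|\,|f|^2$. Markov's inequality gives (2). ■

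*Proof of Proposition 1:* We may assume that the filters are nonzero. Define
$$\rho(\omega):=\frac1M\sum_{u=1}^M\frac{|\tilde g_u(\omega)|}{\|g_u\|_{\mathbb A}},\qquad K_{ii'}:=\sum_\omega\rho(\omega)e^{2\pi\sqrt{-1}\,\omega\cdot(i-i')/n}.$$
The function $\rho$ is an even probability vector. Hence $K$ is real and positive semidefinite, with unit diagonal and eigenvalues $N\rho(\omega)$.

Each $g=g_u[k-\cdot]$ lies in the range of $K$, and
$$\|g\|_K^2=\sum_{\rho(\omega)>0}\frac{|\tilde g_u(\omega)|^2}{\rho(\omega)}\le M\|g_u\|_{\mathbb A}^2 .$$
Apply (2) with $x=1+\log(MN/\alpha)\le C\ell$, and take a union bound over $u$ and $k$. ■

### C. Proofs of Theorems 3, 4 and 5

*Proof of Theorem 3:* Let $\chi(u):=\mathrm{sgn}(u)\sqrt{|u|}$. For all real $u$,
$$|\chi(1+u)-1-u/2|\le\min(u^2,|u|).\tag{15}$$
Indeed, for $u\ge-1$ the left side equals $\frac12(\sqrt{1+u}-1)^2$. For $u<-1$, the expression inside the absolute value lies in $[-1,|u|/2]$, because $\sqrt{|u|-1}\le|u|/2$.

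Use the coupling of Proposition 1 for the filters $h^{(j)}$, $j\in\mathcal J$. We also use Bernstein's inequality for Poisson sums:
$$\Pr\Big(|\langle g,\mathbf X-\Lambda\rangle|>\sqrt{2x\textstyle\sum_i\lambda_ig[i]^2}+\|g\|_\infty x/3\Big)\le2e^{-x}.$$

Fix an admissible pair, and write $\mu=\mu_j[k]$, $H=H_j$ and $\Delta=a_j[k]+c^{(j)}-\mu$. Since $|\tau_3^{(j)}|\le\|h^{(j)}\|_\infty\tau_2^{(j)}$, we have $|c^{(j)}|\le2H$. By a union bound, with probability at least $1-\alpha$, all admissible pairs satisfy
$$|\Delta-(h^{(j)}\star\mathbf W)[k]|\le C\sqrt{|\mathcal J|}\,H\ell,\qquad|\Delta|\le C\big(\sqrt{\mu H\ell}+H\ell\big).\tag{16}$$

Applying (15) with $u=\Delta/\mu$ gives
$$\Big|s_j[k]-\sqrt\mu-\frac{\Delta}{2\sqrt\mu}\Big|\le\frac{\min(\Delta^2/\mu,|\Delta|)}{\sqrt\mu}.$$
If $\mu\ge H\ell$, the second bound in (16) gives $\Delta^2/\mu\le CH\ell$. Otherwise it gives $|\Delta|\le CH\ell$. The first bound in (16) then yields (5). ■

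*Proof of Theorems 4 and 5:* Apply Theorem 3 with $\mathcal J=\mathcal D\cup(\mathcal D-1)$, so that $|\mathcal J|\le2J$. Every approximation entering a coefficient homogeneous at level $\lambda$ is admissible. For such an approximation, (5) reads
$$\big|s_j[k]-\sqrt\lambda-\tfrac12(h^{(j)}\star\mathbf Z)[k]\big|\le C\sqrt J\,H_j\,\ell/\sqrt\lambda .$$
The constant $\sqrt\lambda$ cancels in $s_{j-1}-s_j$ and in $g_j\star s_{j-1}$. This proves (6) and (8).

It remains to prove (7). In one dimension, the $B_3$-spline cascade $h^{(j)}$ is the centered fourfold convolution of the uniform distribution on $2^j$ consecutive points. Its frequency response is nonnegative. Therefore, in dimension $q$,
$$\tau_2^{(j)}\le\|h^{(j)}\|_\infty=\|h^{(j)}\|_{\mathbb A}\le2^{-jq},$$
and so $H_j\le2^{-jq}$.

Next, $h^{(j-1)}$ is a symmetric probability vector on the box $E:=[-(2^j-2),2^j-2]^q$. The next filter in the cascade shifts the first coordinate by $2^j$ with probability $1/16$. Hence $h^{(j)}$ has mass at least $1/32$ outside $E$, and $\sum_{i\in E}(h^{(j-1)}-h^{(j)})[i]\ge1/32$. By the Cauchy–Schwarz inequality, $2\sigma_j\ge2^{-(j+1)q/2}/32$. Dividing (6) by $\sigma_j$ gives (7). ■

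### D. Proof of Corollary 1

We use Nazarov's inequality [20]. If $Y$ is a centered Gaussian vector of $\mathbb R^M$ with unit variances, then for all $y\in\mathbb R^M$ and $\epsilon>0$,
$$\Pr(Y\le y+\epsilon)-\Pr(Y\le y)\le\epsilon\big(\sqrt{2\log M}+2\big),$$
where the inequalities between vectors are coordinatewise.

*Proof:* Let $\ell_0:=\log(N(2+|\Lambda|))$. The claim is trivial if $\nu\le1$ or if $\mathcal I$ is empty. Otherwise take $\alpha=\nu^{-1/2}$. A window at scale $j$ contains at least $2^{jq}$ pixels, so $\nu\le|\Lambda|$ and $\ell\le2\ell_0$.

By (7), outside an event of probability $\alpha$, the two vectors differ by at most $\epsilon:=C_q\ell_0\sqrt{J/\nu}$ in each coordinate. Apply Nazarov's inequality to $(\pm\mathcal Z_j[k])_{\mathcal I}$, which has at most $2N^2$ coordinates. Moving all faces of $R$ by $\epsilon$ changes its Gaussian probability by at most $C\epsilon\sqrt{\ell_0}$. The difference in (9) is thus at most $C\epsilon\sqrt{\ell_0}+\alpha$. ■

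### E. Proof of Proposition 2

*Proof:* Choose $\Omega$ to consist of $M\ge c_q\sqrt N$ positions with disjoint windows. The variables $D'[k]$, $k\in\Omega$, are then independent and standard normal.

We claim that there are $c_0=c_0(q)>0$ and events $E_n$ with $\Pr(E_n)\to1$ such that, for large $n$, for $k\in\Omega$ and for $\sqrt{\log M}\le t\le\sqrt{2\log M}$,
$$\Pr(D[k]>t,\ E_n)\le\exp\big(-t^2/2-c_0t^3/\sqrt\nu\big).\tag{17}$$
Note that $t=o(\sqrt\nu)$, because $\beta>1$. In both cases we use Chernoff's bound: if $\theta>0$ and $\theta\|w\|_\infty\le1$, then
$$\log\Pr(\langle w,\mathbf X-\Lambda\rangle>u)\le-\theta u+\lambda\sum_i\Big(\frac{\theta^2w[i]^2}2+\frac{\theta^3w[i]^3}6+\theta^4w[i]^4\Big).\tag{18}$$

*Case (i).* Write $\tau_k=\tau_k^{(j)}$. The Cauchy–Schwarz inequality gives $\tau_2\ge c_q2^{-jq}$ and $\tau_3\ge\tau_2^2$. In (18), take
$$w=-h^{(j)}[k-\cdot],\qquad u=t\sqrt{\lambda\tau_2},\qquad\theta=t/\sqrt{\lambda\tau_2}.$$
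Then $\theta\|w\|_\infty\le C_qt/\sqrt\nu\to0$. The right side of (18) equals
$$-\frac{t^2}2-(1-o(1))\frac{t^3\tau_3}{6\tau_2^{3/2}\sqrt\lambda}.$$
Since $\tau_3/(\tau_2^{3/2}\sqrt\lambda)\ge\sqrt{\tau_2/\lambda}\ge c_q/\sqrt\nu$, (17) follows, with $E_n$ the sure event.

*Case (ii).* Here $\nu=2^q\lambda$. Put $U:=X_k-\lambda$ and $U':=a_1[k]-\lambda$. Let $E_n$ be the event that $|U|,|U'|\le C_q\sqrt{\lambda\log N}$ at every position. By Bernstein's inequality, $\Pr(E_n)\to1$.

By translation invariance, take $k=0$. On $E_n$, Taylor's formula gives
$$2\sqrt\lambda\,d_1[0]=(U-U')\Big(1-\frac{U+U'}{4\lambda}\Big)+o(t^2).$$
Let $g:=\delta-h$, $\gamma:=\|g\|_2=2\sigma_1$ and $\epsilon:=\gamma t/(4\sqrt\lambda)$. We have $1/(1-y)\ge1+y$ for $y<1$. Hence, on $E_n$, the inequality $D[0]>t$ implies
$$\langle w,\mathbf X-\Lambda\rangle>\gamma t\sqrt\lambda-o(t^2),\qquad w:=g-\epsilon(\delta+h).$$

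Now $\|w\|_2^2=\gamma^2-2\epsilon(1-\tau_2^{(1)})+O(\epsilon^2)$. With $\theta=t/(\gamma\sqrt\lambda)$, the right side of (18) becomes
$$-\frac{t^2}2-\frac{t^3}{\sqrt\lambda}\left(\frac{1-\tau_2^{(1)}}{4\gamma}-\frac{\sum_ig[i]^3}{6\gamma^3}+o(1)\right).$$
We have $\tau_2^{(1)}\le h[0]$ and $\sum_ig[i]^3\le(1-h[0])\gamma^2$. The bracket is therefore at least $(1-h[0])/(12\gamma)+o(1)$, which proves (17).

*Comparison of the maxima.* Set $\eta:=\frac{c_0}2\log M/\sqrt\nu$ and $t:=\sqrt{2\log M}-\eta$. For large $n$, this $t$ lies in the range of (17). A union bound gives
$$\Pr\Big(\max_\Omega D>t\Big)\le\Pr(E_n^c)+\exp\Big(-\big(1-2^{-1/2}\big)c_0\frac{(\log M)^{3/2}}{\sqrt\nu}\Big).$$
This tends to zero because $\beta<3$.

On the other hand, the maximum of $M$ independent standard normal variables is $\sqrt{2\log M}-O_P(\log\log M/\sqrt{\log M})$. The correction term is $o_P(\eta)$, again because $\beta<3$. Thus $\max_\Omega D'\ge t+\eta/2$ with probability tending to one. ■

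### F. Proof of Corollary 2

*Proof:* By Sklar's theorem and the coordinatewise quantile transform, we may assume that all marginals are uniform on $(0,1]$. Let $u:=\lceil\log_2m\rceil$. Consider the boxes $E$ that are products of $q$ half-open dyadic intervals, with lengths in $\{1,2^{-1},\dots,2^{-u}\}$.

Each point belongs to $(u+1)^q$ such boxes, so
$$\phi(y):=(u+1)^{-q/2}\,(\mathbf 1_E(y))_E$$
is a unit vector. Apply Theorem 1 to the images under $\phi$ of the $m$ samples. The resulting $G$ has the law of the vector of increments of $\sqrt m\,(u+1)^{-q/2}\,\mathbb B$ over the boxes $E$. Extend it to the process $\mathbb B$ by conditional sampling.

Let $t$ belong to the grid of mesh $2^{-u}$. The box $(0,t]$ is a disjoint union of at most $(u+1)^q$ boxes $E$. Hence $\mathbf 1_{(0,t]}=\langle f,\phi(\cdot)\rangle$ for some $f$ with $|f|\le(u+1)^q$. Also $f^T\Sigma f\le m|f|^2$.

The grid has at most $(2m+1)^q$ points. By (1) with $x=C_qb\log m$ and a union bound,
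$$\max_{t\text{ in the grid}}\big|m(F_m(t)-F(t))-\sqrt m\,\mathbb B(t)\big|\le C_q\,b\,(\log m)^{q+1}$$
with probability at least $1-m^{-b}/3$.

For general $t$, let $t^-$ be obtained by rounding each coordinate down to the grid. The set $(0,t]\setminus(0,t^-]$ is covered by $q$ grid slabs, each of probability at most $1/m$. There are at most $2qm$ slabs. By Chernoff's bound, with probability at least $1-m^{-b}/3$, each of them contains at most $C_qb\log m$ samples. On this event, $m(F_m-F)$ changes by at most $C_qb\log m$ between $t^-$ and $t$.

Finally, $\mathbb E(\mathbb B(s)-\mathbb B(t))^2\le\|s-t\|_1$. Dudley's entropy bound and Gaussian concentration [21] give
$$\sup_t|\mathbb B(t)-\mathbb B(t^-)|\le C_q\sqrt{b\log m/m}$$
with probability at least $1-m^{-b}/3$. The three estimates together prove the claim. ■
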